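# A coupling threshold of order 1/m for the single loop method in quadratic minmax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cipolla, Stein, and Zemkoho recently proposed a single loop interior point method for quadratic minmax problems. They showed that it is polynomial when the inner constraints do not involve the outer variable, and pointed to nonconvexity as the obstacle otherwise. We determine, up to a constant factor, how much coupling the method tolerates when the parameters of its two-sided neighborhood are fixed. Coupling is measured by a ratio $\theta$. For objectives without a bilinear term, $\theta$ bounds the fraction of the outer curvature that the inner maximization cancels on the affine space of the outer equality constraints. Let there be $n$ outer and $m$ inner variables. If $\theta\le c/m$, then from every feasible starting point in the neighborhood, the method reduces the duality measure from $\mu_0$ to $\varepsilon$ in $O((n+m)\log(\mu_0/\varepsilon))$ iterations. For every $\theta\in[C/m,1/2]$, we construct an instance on which it fails to reach a solution from every starting point with $\mu_0\ge1$. The value function of this instance is a strongly convex quadratic with condition number one, and its only stationary point is non-degenerate. Moreover, for some $\varepsilon$ with $\log(1/\varepsilon)=O(\theta m+\log m)$, every polygonal path in the neighborhood from duality measure $1$ to $\varepsilon$ has $2^{\Omega(\theta m)}$ segments.

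## 1. Introduction.

This paper is about the problem

$$\min_{x\in X}\ \max_{y\in Y(x)}\ f(x,y):=\tfrac12x^\top Q_{11}x+x^\top Q_{12}y-\tfrac12y^\top Q_{22}y+c_x^\top x+c_y^\top y,\tag{P}$$

where $Q_{11}\in\mathbb R^{n\times n}$ and $Q_{22}\in\mathbb R^{m\times m}$ are symmetric positive semi-definite, and

$$\bar X:=\{x: A_Ox=b_O\},\qquad X:=\{x\in\bar X: x\ge0\},\qquad Y(x):=\{y\ge0: A_Ix+B_Iy=b_I\}.$$

The matrices $A_O$ and $B_I$ have full row rank, and $A_O$ may be absent. The value function is $\varphi(x):=\sup_{y\in Y(x)}f(x,y)$. We assume that $X\neq\emptyset$ and that this supremum is attained for every $x\in X$.

Put $N:=n+m$, $z:=(x,y)$, $\lambda:=(\lambda_O,\lambda_I)$, $s:=(s_O,s_I)$, and $v:=(z,\lambda,s)$. We write $e$ for a vector of ones and $\circ$ for the componentwise product. The residuals of $v$ are

$$\begin{aligned}
r_O&:=Q_{11}x+Q_{12}y+c_x+A_O^\top\lambda_O+A_I^\top\lambda_I-s_O,\\
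r_I&:=Q_{22}y-Q_{12}^\top x-c_y-B_I^\top\lambda_I-s_I,\\
r_b&:=(A_Ox-b_O,\ A_Ix+B_Iy-b_I),
\end{aligned}$$

and $r_c:=(r_O,r_I)$. We call $v$ *feasible* if $r_b=0$, $r_c=0$, and $z,s\ge0$. A *stationary point* is a feasible $v$ with $z\circ s=0$. It is *non-degenerate* if the Jacobian of $(r_c,r_b,z\circ s)$ is non-singular there. A *central point* is a feasible $v$ with $z\circ s=\mu e$ for some $\mu>0$.

Cipolla, Stein, and Zemkoho [2] search for stationary points by applying Newton's method to the outer and inner conditions together. Let $\mu=\mu(v):=z^\top s/N$ be the duality measure. For coupled problems, their iterates stay in the neighborhood

$$\mathcal N:=\{v:\ z,s\ge0,\ \ \gamma\mu\le z_is_i\le\bar\gamma\mu\ \text{ for all } i,\ \ z^\top s\ge\gamma_p\|r_b\|,\ \ z^\top s\ge\gamma_d\|r_c\|\},$$

where $0<\gamma<1<\bar\gamma$ and $\gamma_p,\gamma_d>0$. To make $\mathcal N$ closed, we have included the points with $\mu=0$, which are exactly the stationary points. We set

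$$\Gamma:=\bar\gamma/\gamma,\qquad \gamma_0:=\min\{1,\gamma_p,\gamma_d\}.$$

**Algorithm 1.1** (the single loop method of [2]). Fix $0<\sigma_{\min}<\sigma_{\max}<1$ and $v^0\in\mathcal N$. At the iterate $v=v^k$, stop if $\mu=0$. Otherwise pick $\sigma=\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and solve

$$\begin{aligned}
Q_{11}\Delta x+Q_{12}\Delta y+A_O^\top\Delta\lambda_O+A_I^\top\Delta\lambda_I-\Delta s_O&=-r_O,\\
Q_{22}\Delta y-Q_{12}^\top\Delta x-B_I^\top\Delta\lambda_I-\Delta s_I&=-r_I,\\
(A_O\Delta x,\ A_I\Delta x+B_I\Delta y)&=-r_b,\\
s\circ\Delta z+z\circ\Delta s&=\sigma\mu e-z\circ s.
\end{aligned}\tag{1.1}$$

Set $v^{k+1}:=v+\alpha\Delta v$, where $\alpha\in[0,1]$ is the largest number for which $v^{k+1}\in\mathcal N$ and

$$\mu(v^{k+1})\le(1-(1-\sigma_{\max})\alpha)\mu.\tag{1.2}$$

We abbreviate $\mu_k:=\mu(v^k)$. For $A_I=0$, an iteration bound $O(N^2|\log\varepsilon|)$ is proved in [2, Subsection 3.3], using a one-sided version of $\mathcal N$. For $A_I\ne0$, the result in [2, Subsection 3.4] is local convergence near a non-degenerate stationary point, and the lack of a polynomial bound is attributed to nonconvexity. The experiments in [2, Subsection 4.4] interpolate between the two cases by replacing $A_I$ with $tA_I$.

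To study this transition, we need a measure of coupling. We separate the two places where the outer variable enters the inner problem by setting

$$F(x',y):=x'^\top Q_{12}y-\tfrac12y^\top Q_{22}y+c_y^\top y,\qquad \psi(x',x):=\sup_{y\in Y(x)}F(x',y).$$

**Definition 1.2.** Let $\theta\ge0$. Problem (P) is *$\theta$-coupled* if $Y(x)\ne\emptyset$ for all $x\in\bar X$ and

$$\psi(x+\tau d,x+d)+\psi(x-\tau d,x-d)-2\psi(x,x)\ \ge\ -\theta\, d^\top Q_{11}d\tag{1.3}$$

for all $x\in X$, $d\in\ker A_O$, and $\tau\in[0,1]$. The left-hand side may be $+\infty$.

*Remark 1.3.* The following cases explain the definition.

(a) If $A_I=0$, then $\psi$ is convex in its first argument and independent of the second. Hence every decoupled problem is $0$-coupled.

(b) If $Q_{12}=0$, then $\psi(x',x)=\varphi(x)-\frac12x^\top Q_{11}x-c_x^\top x$. Hence (P) is $\theta$-coupled whenever

$$x\mapsto\varphi(x)-\tfrac{1-\theta}{2}\,x^\top Q_{11}x\quad\text{is real-valued and convex on }\bar X.$$

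In words, the inner maximization cancels at most a fraction $\theta$ of the outer curvature.

(c) If the property in (b) holds on all of $\mathbb R^n$, then replacing $A_I$ with $tA_I$ gives a $t^2\theta$-coupled problem.

The next example contains the mechanism behind our results.

**Example 1.4.** Let $n=1$, $m\ge2$, $X=[0,\infty)$, and

$$f(x,y)=\tfrac12x^2-x-\tfrac12(e^\top y)^2,\qquad Y(x)=\{y\ge0:\ y_1-y_2=t(x-1)\}.$$

The smallest feasible value of $e^\top y$ is $|t(x-1)|$, so that $\varphi(x)=\frac12x^2-x-\frac12t^2(x-1)^2$ on $\mathbb R$. The problem is $t^2$-coupled, and $\varphi$ is strongly convex for $|t|<1$. The variables $y_3,\dots,y_m$ have no effect on $\varphi$, but we will see that they have a large effect on the barrier problem.

### 1.1. Related work.

Tsaknakis, Hong, and Zhang [11] proved that minmax problems with coupled linear constraints are NP-hard. For nonconvex quadratic programs, even finding a KKT point is CLS-complete [5]. By recent work of Kontogiannis, Pagourtzis, and Panageas [8], this persists with two negative eigenvalues, while one negative eigenvalue is tractable. These results do not say how Algorithm 1.1 behaves when $\varphi$ is convex.

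Beyond monotone problems, the standard complexity theory for interior point methods covers complementarity problems with sufficient matrices; see [7] and, for recent progress, [4, 9]. In that class, the Newton matrix is non-singular at all positive points. This property fails for $\theta$-coupled problems with arbitrarily small $\theta$ (Remark 3.3), so our upper bound lies outside that theory. Once the Newton direction is bounded, we use the usual long-step argument [13].

On the negative side, Wächter and Biegler [12] gave a nonconvex program on which a class of infeasible interior point methods stalls before reaching feasibility. In our examples, the method also stalls along feasible iterates. We take the idea of bending a central path with many superfluous barrier terms from Deza, Nematollahi, and Terlaky [3]. Counting the segments of a polygonal path in a neighborhood is the model of Allamigeon, Benchimol, Gaubert, and Joswig [1]. Their exponential bound for linear programs uses data of exponential encoding length, whereas our data and $\log(1/\varepsilon)$ have polynomial size. The way we multiply oscillations is borrowed from the mountain climbing problem [6], in which climbers on different slopes must keep a common altitude. We know of no earlier global iteration bound for Algorithm 1.1 with coupled constraints, and of no lower bound for it with convex $\varphi$.

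### 1.2. Main contributions.

We answer two questions.

- (Q1) Does the polynomial behavior of the single loop method extend beyond $A_I=0$?
- (Q2) Does it extend to all problems with a convex value function?

The answer to (Q1) is yes. If $\theta\le1/(8\Gamma m)$ and the $\sigma_k$ stay away from $\sigma_{\max}$, then Algorithm 1.1 needs $O(N\log(\mu_0/\varepsilon))$ iterations from any feasible point of $\mathcal N$ (Theorem 3.2). Neither non-degeneracy nor closeness to a solution is required.

The answer to (Q2) is no, and the range of $\theta$ above is optimal up to a factor depending only on $\Gamma$. For $2^{12}\Gamma/m\le\theta\le1/2$, we construct a strongly convex–strongly concave $\theta$-coupled problem for which $\nabla^2\varphi$ is a positive multiple of the identity. On it, Algorithm 1.1 fails from every starting point with $\mu_0\ge1$, feasible or not. A method that stays in $\mathcal N$, but may use arbitrary directions and may increase $\mu$, still needs $2^{\Omega(\theta m/\Gamma)}$ segments (Theorem 4.4). An elementary double loop method solves the same problem with contraction factor at most $\theta$.

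Both results have the same cause: the inner barrier can amplify the concavity created by coupling by a factor of order $m$, and by no more.

### 1.3. Organization of the paper.

Section 2 proves the amplification estimate. Section 3 derives the iteration bound, and Section 4 contains the lower bounds. Section 5 collects limitations and open questions.

## 2. Curvature of the barrier problem.

The following lemma lifts an outer direction to an inner direction that is short in the barrier metric. We write $[a]_-:=\max\{0,-a\}$.

**Lemma 2.1.** *Let (P) be $\theta$-coupled. Let $x\in X$, $y\in Y(x)$, $\lambda_I$, and $s_I$ satisfy $y,s_I>0$ and $r_I=0$. Put*

$$g:=y^\top s_I,\qquad \omega:=\min_j y_j(s_I)_j,\qquad D_I:=\operatorname{diag}\big((s_I)_j/y_j\big).$$

*Then for every $d\in\ker A_O$ there is a vector $h$ with $A_Id+B_Ih=0$ and*

$$h^\top(Q_{22}+D_I)h+2[d^\top Q_{12}h]_-\ \le\ \frac{2g}{\omega}\,\theta\,d^\top Q_{11}d.\tag{2.1}$$

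*Proof.* Let $G(d)$ be the minimum of the left-hand side of (2.1) subject to $A_Id+B_Ih=0$. It is attained because $D_I$ is positive definite. Moreover, $G(td)=t^2G(d)$ for $t>0$. It suffices to prove the implication

$$\theta\,d^\top Q_{11}d\le2g\quad\Longrightarrow\quad G(d)\le4g^2/\omega.\tag{2.2}$$

Indeed, if $\theta d^\top Q_{11}d>0$, we scale $d$ to make the premise an equality and obtain (2.1). If $\theta d^\top Q_{11}d=0$, then (2.2) applies to all positive multiples of $d$ and gives $G(d)=0$.

Assume the premise of (2.2). For $\tau\in[0,1]$ and $y^\pm\in Y(x\pm d)$, define

$$\Xi(\tau,y^+,y^-):=F(x+\tau d,y^+)+F(x-\tau d,y^-)-2F(x,y).$$

Since $F(x,y)\le\psi(x,x)$, condition (1.3) gives $\sup_{y^+,y^-}\Xi\ge-2g$ for each $\tau$. The function $\Xi$ is affine in $\tau$, which ranges over a compact interval. It is continuous and concave in $(y^+,y^-)$, which ranges over a nonempty convex set. Sion's minimax theorem [10] therefore allows us to exchange $\min_\tau$ and $\sup_{y^+,y^-}$. So for every $\delta>0$ there are $y^\pm\in Y(x\pm d)$ with

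$$\Xi(\tau,y^+,y^-)\ge-2g-\delta\quad\text{for all }\tau\in[0,1].\tag{2.3}$$

Put $h:=(y^+-y^-)/2$. Then $A_Id+B_Ih=0$. We have $\nabla_yF(x,y)=-B_I^\top\lambda_I-s_I$ and $B_I(y^++y^--2y)=0$. Expanding $F(x,\cdot)$ at $y$ thus gives

$$\Xi=2g-s_I^\top(y^++y^-)-\tfrac12\sum_{\pm}(y^\pm-y)^\top Q_{22}(y^\pm-y)+2\tau\,d^\top Q_{12}h.$$

Since $y^\pm\ge0$, we have $y^++y^-\ge2|h|$ componentwise. By the parallelogram law, the halved sum is at least $h^\top Q_{22}h$. Using (2.3) with $\tau=0$ and $\tau=1$, we get

$$2s_I^\top|h|+h^\top Q_{22}h+2[d^\top Q_{12}h]_-\le4g+\delta.\tag{2.4}$$

In particular,

$$h^\top D_Ih=\sum_j\frac{((s_I)_jh_j)^2}{y_j(s_I)_j}\le\frac{(s_I^\top|h|)^2}{\omega}\le\frac{4g+\delta}{4\omega}\cdot2s_I^\top|h|.$$

As $(4g+\delta)/(4\omega)\ge1$, this and (2.4) yield $G(d)\le(4g+\delta)^2/(4\omega)$. Letting $\delta\downarrow0$ proves (2.2). ∎

The barrier problem of [2] minimizes the function

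$$\varphi_\mu(x):=\sup_{y\in Y(x),\,y>0}\Big\{f(x,y)-\mu\sum_i\log x_i+\mu\sum_j\log y_j\Big\}.$$

Let $x\in X$ be positive, and suppose that the supremum is attained at $y$. Then $r_I=0$ holds with $(s_I)_j=\mu/y_j$ and some $\lambda_I$. By the Implicit Function Theorem, $\varphi_\mu$ is smooth near $x$, and

$$d^\top\nabla^2\varphi_\mu(x)d=d^\top Q_{11}d+\mu\sum_i\frac{d_i^2}{x_i^2}+\max_{h:\,A_Id+B_Ih=0}\big\{2d^\top Q_{12}h-h^\top(Q_{22}+D_I)h\big\}.\tag{2.5}$$

Here $g/\omega=m$, so Lemma 2.1 has the following consequence.

**Corollary 2.2.** *If (P) is $\theta$-coupled, then at every such point $x$,*

$$d^\top\nabla^2\varphi_\mu(x)d\ \ge\ (1-2m\theta)\,d^\top Q_{11}d+\mu\sum_i d_i^2/x_i^2\qquad\text{for all }d\in\ker A_O.$$

**Example 2.3.** Consider Example 1.4 at $x=1$. The inner barrier maximizer is $y=\sqrt{\mu/m}\,e$, with $\lambda_I=0$ and $s_I=\sqrt{m\mu}\,e$. Thus $D_I=mI$. The maximum in (2.5) for $d=1$ is attained at $h=(t/2,-t/2,0,\dots,0)$, and

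$$\varphi_\mu''(1)=1+\mu-mt^2/2.$$

Hence the factor $2m$ in Corollary 2.2 cannot be replaced by anything smaller than $m/2$. If $2/m<t^2<1$, then $\varphi$ is strongly convex, while $\varphi_\mu$ is nonconvex for all small $\mu>0$.

The reason is that the barrier terms push $e^\top y$ up to $\sqrt{m\mu}$. This raises the marginal cost of both $y_1$ and $y_2$ and produces a slightly rounded kink at $x=1$.

## 3. Convergence analysis: the case $\theta=O(1/m)$.

For a decoupled problem, one bounds the Newton direction by multiplying the dual equations by $(\Delta x,\Delta y)$. With coupling, this leaves the uncontrolled term $2\Delta\lambda_I^\top A_I\Delta x$. As in stability proofs for saddle point systems, we remove it by correcting the test vector.

**Lemma 3.1.** *Let (P) be $\theta$-coupled with $\theta\le1/(8\Gamma m)$, and let $v\in\mathcal N$ be feasible with $\mu>0$. Then the matrix of (1.1) is non-singular. For $\sigma\in[0,1]$, the solution satisfies*

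$$\sum_{i=1}^N|\Delta z_i\Delta s_i|\le20N\mu/\gamma.$$

*Proof.* Replace the last right-hand side of (1.1) by an arbitrary vector $\tilde r$, and consider any solution. Let $D:=\operatorname{diag}(s_i/z_i)$, with blocks $D_O$ and $D_I$. Put $\hat r_i:=\tilde r_i/z_i$ and $\nu:=\|D^{-1/2}\hat r\|$. Then $\Delta s=\hat r-D\Delta z$, and

$$\begin{aligned}
(Q_{11}+D_O)\Delta x+Q_{12}\Delta y+A_O^\top\Delta\lambda_O+A_I^\top\Delta\lambda_I&=\hat r_O,\\
(Q_{22}+D_I)\Delta y-Q_{12}^\top\Delta x-B_I^\top\Delta\lambda_I&=\hat r_I.
\end{aligned}\tag{3.1}$$

Let $\|\cdot\|_O$ and $\|\cdot\|_I$ be the norms defined by $Q_{11}+D_O$ and $Q_{22}+D_I$, and put $E^2:=\|\Delta x\|_O^2+\|\Delta y\|_I^2$. In $\mathcal N$ we have $g/\omega\le\Gamma m$. Lemma 2.1 with $d=\Delta x$ gives a vector $h$ such that $B_Ih=-A_I\Delta x$ and

$$\|h\|_I^2+2[\Delta x^\top Q_{12}h]_-\le\tfrac14\|\Delta x\|_O^2.\tag{3.2}$$

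Multiply the first equation in (3.1) by $\Delta x$ and the second by $\Delta y-2h$, and add. The multipliers cancel, since $A_O\Delta x=0$ and $B_I(\Delta y-2h)=A_I\Delta x$. We obtain

$$E^2-2\langle h,\Delta y\rangle_I+2\Delta x^\top Q_{12}h=\hat r_O^\top\Delta x+\hat r_I^\top(\Delta y-2h).$$

By (3.2) and $2\langle h,\Delta y\rangle_I\le2\|h\|_I^2+\frac12\|\Delta y\|_I^2$, the left-hand side is at least $E^2/2$. The right-hand side is at most $\nu E+2\nu\|h\|_I\le2\nu E$. Consequently,

$$\|D^{1/2}\Delta z\|\le E\le4\nu,\qquad\|D^{-1/2}\Delta s\|\le5\nu,\qquad\sum_i|\Delta z_i\Delta s_i|\le20\nu^2.$$

For $\tilde r=0$, this gives $\Delta z=\Delta s=0$. The rank assumptions then give $\Delta\lambda=0$, which proves non-singularity. For $\tilde r=\sigma\mu e-z\circ s$, we have

$$\nu^2=\sum_i\frac{(\sigma\mu-z_is_i)^2}{z_is_i}\le N\mu\Big(\frac{\sigma^2}\gamma+1-2\sigma\Big)\le N\mu\,\frac{\sigma^2+(1-\sigma)^2}{\gamma}\le\frac{N\mu}\gamma.\qquad∎$$

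**Theorem 3.2.** *Let (P) be $\theta$-coupled with $\theta\le1/(8\Gamma m)$. Run Algorithm 1.1 from a feasible point $v^0\in\mathcal N$, with $\sigma_k\in[\sigma_{\min},\sigma']$ for some fixed $\sigma'<\sigma_{\max}$. Then all iterations are well defined. For $0<\varepsilon\le\mu_0/2$, the algorithm reaches a feasible point with $\mu\le\varepsilon$ within*

$$O\big((n+m)\log(\mu_0/\varepsilon)\big)$$

*iterations. The implied constant depends only on $\gamma,\bar\gamma,\sigma_{\min},\sigma'$, and $\sigma_{\max}$.*

*Proof.* A step multiplies the residuals by $1-\alpha$, so all iterates are feasible and Lemma 3.1 applies. Put $M:=20N/\gamma$. Along the step,

$$z_i(\alpha)s_i(\alpha)=(1-\alpha)z_is_i+\alpha\sigma\mu+\alpha^2\Delta z_i\Delta s_i.$$

Each product $\Delta z_i\Delta s_i$, and hence their mean, has absolute value at most $M\mu$. For $\alpha\in[0,1]$, it follows that

$$\begin{aligned}
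z_i(\alpha)s_i(\alpha)&\ge\alpha\mu\,(\sigma-\alpha M),\\
z_i(\alpha)s_i(\alpha)-\gamma\mu(\alpha)&\ge\alpha\mu\,\big(\sigma(1-\gamma)-2\alpha M\big),\\
\bar\gamma\mu(\alpha)-z_i(\alpha)s_i(\alpha)&\ge\alpha\mu\,\big(\sigma(\bar\gamma-1)-2\bar\gamma\alpha M\big),\\
(1-(1-\sigma_{\max})\alpha)\mu-\mu(\alpha)&\ge\alpha\mu\,(\sigma_{\max}-\sigma-\alpha M).
\end{aligned}$$

Set

$$\bar\alpha:=\frac1M\min\Big\{\frac{\sigma_{\min}(1-\gamma)}2,\ \frac{\sigma_{\min}(\bar\gamma-1)}{2\bar\gamma},\ \sigma_{\max}-\sigma'\Big\}.$$

For $0<\alpha\le\bar\alpha$, the first right-hand side is positive and the others are nonnegative. By continuity, $z(\alpha)$ and $s(\alpha)$ stay positive. So the step $\bar\alpha$ is admissible, and (1.2) gives $\mu_{k+1}\le(1-(1-\sigma_{\max})\bar\alpha)\mu_k$. Since $1/\bar\alpha=O(N)$, the claim follows. ∎

Unlike the decoupled result in [2], Theorem 3.2 requires a feasible start. It also constrains the inner problem outside $X$. Neither restriction can simply be dropped.

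*Remark 3.3.* (a) Let $X=[0,\infty)$, $f=\frac12x^2-\frac\theta8(y_1+y_2)^2$, and let the inner constraint be $-2x+y_1-y_2=0$. This problem is $\theta$-coupled, and $\theta$ can be arbitrarily small. At the standard infeasible starting point $(\zeta e,0,\zeta e)$, the matrix of (1.1) has the null vector

$$\Delta x=1,\qquad\Delta y=(1,-1),\qquad\Delta\lambda_I=1,\qquad\Delta s=-\Delta z.$$

(b) Let $X=[0,\infty)$, $m=8$, $f=\frac12x^2-4x$, and let the inner constraint be $-x+e^\top y=1$. Then (1.3) holds with $\theta=0$ whenever $x\pm d\in X$. The point $x=s_O=1$, $y=e/4$, $s_I=4e$, $\lambda_I=-4$ is central. There the matrix of (1.1) has the null vector

$$\Delta x=1,\qquad\Delta y=e/8,\qquad\Delta\lambda_I=2,\qquad\Delta s_O=-1,\qquad\Delta s_I=-2e.$$

## 4. Lower bounds: the case $\theta=\Omega(1/m)$.

We first show that Newton iterates trace a continuous path in $\mathcal N$. We then modify Example 1.4 so that $\mu$ must fall, rise, and fall again along every such path. Finally, we combine copies of this example at different scales.

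### 4.1. Newton steps and polygonal paths.

Algorithm 1.1 tests membership in $\mathcal N$ only at the end of a step. Nevertheless, it cannot jump over a gap in $\mathcal N$.

**Lemma 4.1.** *Let $v^0,v^1,\dots\in\mathcal N$ satisfy $v^{k+1}=v^k+\alpha_k\Delta v^k$, where $\alpha_k\in[0,1]$ and $\Delta v^k$ solves (1.1) at $v^k$ for some $\sigma_k\ge0$.*

(a) *The polygonal path through $v^0,v^1,\dots$ lies in $\mathcal N$.*

(b) *If $\sigma_k\le1$ and $\mu_{k+1}\le\mu_k$ for all $k$, then the value of $\mu$ at any point of this path is at most twice its value at any earlier point.*

*Proof.* Consider one step from $v$ to $v'$, and let $v_\tau:=(1-\tau)v+\tau v'$ for $\tau\in[0,1]$. Clearly $z_\tau,s_\tau\ge0$. The last equation in (1.1) gives

$$z_\tau\circ s_\tau=(1-\tau)^2\,z\circ s+\tau(1-\tau)\big((2-\alpha)\,z\circ s+\alpha\sigma\mu e\big)+\tau^2\,z'\circ s'.\tag{4.1}$$

The nonnegative vectors whose entries lie between $\gamma$ and $\bar\gamma$ times their mean form a convex cone. This cone contains $z\circ s$, $e$, and $z'\circ s'$, and hence it contains $z_\tau\circ s_\tau$.

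Next, $r_b(v_\tau)=(1-\tau\alpha)r_b(v)$. Summing the entries of (4.1) and using $v,v'\in\mathcal N$, we get

$$z_\tau^\top s_\tau\ge\big((1-\tau)^2+\tau(1-\tau)(2-\alpha)+\tau^2(1-\alpha)\big)\gamma_p\|r_b(v)\|=\gamma_p\|r_b(v_\tau)\|.$$

The same computation applies to $r_c$. This proves (a).

For (b), put $\tilde\mu:=(1-\alpha(1-\sigma)/2)\mu\in[\mu/2,\mu]$ and $\mu':=\mu(v')$. By (4.1),

$$\mu(v_\tau)=(1-\tau)^2\mu+2\tau(1-\tau)\tilde\mu+\tau^2\mu'.$$

If $\mu'\le\tilde\mu$, this function is nonincreasing. Otherwise its values lie in $[\mu/2,\mu]$. This settles two points on the same segment. In both cases $\mu'/2\le\mu(v_\tau)\le\mu$, which settles points on different segments. ∎

### 4.2. A block with one outer variable.

Fix a number $t\in(0,1/2]$ and an integer $\ell$ with

$$t^2\ell\ge256\,\Gamma.\tag{4.2}$$

Put $\eta:=t^2/128$, $\vartheta:=(1+\eta)t^2<1/2$, and $\beta:=(1,-1,-t^2/4,\dots,-t^2/4)\in\mathbb R^\ell$. For $b\ge2a>0$, define the block

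$$\min_{x\ge0}\ \ \max_{y\ge0:\ -tx+\beta^\top y=-tb}\ \ \tfrac12x^2+(a-b)x-\tfrac12(e^\top y)^2-\tfrac\eta2\|y\|^2.\tag{$P_{a,b}$}$$

Within a block we write $\xi:=x-b$, $u:=e^\top y$, $\lambda:=\lambda_I$, and $s_j:=(s_I)_j$. Its residuals are

$$\xi+a-t\lambda-s_O,\qquad u+\eta y_j-\beta_j\lambda-s_j\quad(j=1,\dots,\ell),\qquad\beta^\top y-t\xi.\tag{4.3}$$

**Lemma 4.2.** *The value function of $(P_{a,b})$ is*

$$\varphi(x)=\tfrac12x^2+(a-b)x-\tfrac\vartheta2(x-b)^2\qquad\text{for all }x\in\mathbb R.$$

*The block has exactly one stationary point, which is non-degenerate. It has a central point for every $\mu>0$.*

*Proof.* Take $y_1=\max\{t\xi,0\}$, $y_2=\max\{-t\xi,0\}$, $y_j=0$ for $j\ge3$, and $\lambda=(1+\eta)t\xi$. Define $s_j:=u+\eta y_j-\beta_j\lambda$. If $\xi\ne0$, then $s_j=0$ at the positive coordinate of $y$ and $s_j>0$ elsewhere. If $\xi=0$, all $s_j$ vanish. So $y$ solves the inner problem, uniquely by strong concavity, and the formula for $\varphi$ follows. The multiplier is also unique. This follows from complementarity if $\xi\neq0$, and from $s_1,s_2\ge0$ if $\xi=0$.

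At a stationary point we therefore have $s_O=(1-\vartheta)\xi+a$. This number is negative at $x=0$. Hence $s_O=0$ and $\xi=-a/(1-\vartheta)\in(-b,0)$. The resulting point is strictly complementary, and its only positive primal coordinates are $x$ and $y_2$. A null vector of the Jacobian must have $\Delta s_O=\Delta s_2=0$ and $\Delta y_j=0$ for $j\ne2$. It then satisfies

$$\Delta x=t\Delta\lambda,\qquad\Delta\lambda=-(1+\eta)\Delta y_2,\qquad\Delta y_2=-t\Delta x.$$

Thus $(1-\vartheta)\Delta x=0$, and the null vector is zero.

Now fix $\mu>0$. For every $x$, the inner barrier problem has a unique maximizer. Its multiplier $\lambda(x)$ is continuous by the Implicit Function Theorem. From $s_1,s_2>0$ we get $|\lambda|\le(1+\eta)u$. Also,

$$\ell\mu=y^\top s_I=u^2+\eta\|y\|^2-\lambda t\xi.$$

It follows that $u\le(1+\eta)t|\xi|+\sqrt{\ell\mu}$, and so $|t\lambda(x)|\le|\xi|/2+\sqrt{\ell\mu}$. Hence $\xi+a-t\lambda(x)-\mu/x$ tends to $-\infty$ as $x\downarrow0$ and to $+\infty$ as $x\to\infty$. Any zero of this function gives a central point. ∎

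The ratio $\lambda/u$ records the progress of a path through the block. The next lemma shows that it must travel from positive values to values below $-1/2$. It can pass $0$ only when $\mu$ is small, and it can pass $-1/2$ only when $\mu$ is large. Put

$$L:=\lceil16\sqrt\Gamma\rceil,\qquad\rho:=t\sqrt{\ell\mu}.$$

**Lemma 4.3.** *Let $\mu>0$, and consider a point of the block with $x,s_O,y,s_I>0$. Suppose that $xs_O$ and all products $y_js_j$ lie in $[\gamma\mu,\bar\gamma\mu]$. Suppose also that each residual in (4.3) has absolute value at most $t^2\sqrt{\gamma\ell\mu}/256$. Then:*

(a) *if $\lambda/u\le0$, then $\rho<Lb$;*

(b) *if $\lambda/u=0$, then $\rho\le La$;*

(c) *if $\lambda/u=-1/2$, then $\rho\ge b/L$;*

(d) *if $\lambda/u\ge-1/2$, then $\rho>a/L$.*

*Proof.* Put $\delta:=1/64$, $u_0:=\frac12\sqrt{\gamma\ell\mu}$, and $R:=\delta t^2\max\{u,u_0\}$. Each residual is at most $R/2$ in absolute value, and so is each term $\eta y_j$. Thus

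$$|s_j-u+\beta_j\lambda|\le R\qquad\text{for all }j.\tag{4.4}$$

From $s_1,s_2>0$ we get $|\lambda|\le u+R$, and then $s_j\le2u+2R$ for all $j$. If $u<u_0$, this would give $y^\top s_I<4u_0^2=\gamma\ell\mu$, contrary to the lower bound on the products. Hence $u\ge u_0$.

Put $U:=tu$ and $W:=t\sum_{j\ge3}y_j$. Then $R=\delta tU\le u/256$. By (4.2), every product is at most

$$\bar\gamma\mu=4\Gamma u_0^2/\ell\le\delta U^2.\tag{4.5}$$

For $j\ge3$, inequality (4.4) gives $s_j\ge u-\frac{t^2}4(u+R)-R\ge u/2$. Therefore $W^2\le UW\le2t^2\ell\bar\gamma\mu$. We record that

$$U\ge\tfrac12\sqrt\gamma\,\rho,\qquad W\le\sqrt{2\bar\gamma}\,\rho.\tag{4.6}$$

By (4.4), we have $s_1\ge u/3$ if $\lambda\le0$, and $s_2\ge u/3$ if $\lambda\ge-u/2$. With (4.5), this gives

$$\lambda\le0\ \Rightarrow\ y_1\le3\delta tU,\qquad\qquad\lambda\ge-u/2\ \Rightarrow\ y_2\le3\delta tU.\tag{4.7}$$

Finally, the last and the first residual in (4.3) give

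$$\Big|\xi-\frac{y_1-y_2}t+\frac W4\Big|\le\delta U,\qquad|s_O-a-\xi+t\lambda|\le\delta U.\tag{4.8}$$

For (a), note that $y_2/t+W/4\ge(ty_2+W)/4=(U-ty_1)/4$. By (4.7) and (4.8),

$$\xi\le\frac{y_1}t+\frac{ty_1}4-\frac U4+\delta U\le\Big(5\delta-\frac14\Big)U\le-\frac U8.$$

Since $x=b+\xi>0$, we get $U<8b$. Then (4.6) gives $\rho<16b/\sqrt\gamma\le Lb$.

For (b) and (c), both bounds in (4.7) apply. So $|y_1-y_2|/t\le3\delta U$ and $0\le U-W\le6\delta U$. Hence (4.8) yields

$$|\xi+U/4|\le6\delta U,\qquad|s_O-a+U/4+t\lambda|\le7\delta U\le U/8.$$

If $\lambda=0$, then $0<s_O\le a-U/8$. So $U<8a$, and (b) follows from (4.6). If $\lambda=-u/2$, then $s_O\ge U/8$, and (4.5) gives $x\le U/8$. Therefore

$$b=x-\xi\le U/2\le W\le\sqrt{2\bar\gamma}\,\rho\le L\rho,$$

which is (c).

For (d), we use $t\le1/2$ and (4.7) to get

$$y_1/t\ge2ty_1=2(U-ty_2-W)\ge(2-6\delta)U-2W.$$

By (4.7) and (4.8), it follows that $\xi\ge(2-10\delta)U-\frac94W$. Since $t\lambda\le(1+\delta)U$, we also have $s_O\ge a+\xi-(1+2\delta)U$. Moreover, $x=b+\xi\ge a+\xi$. Thus

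$$\min\{x,s_O\}\ge a-\tfrac94W+\tfrac12U.$$

If $a\ge\frac94W$, then $xs_O\ge U^2/4$, which contradicts (4.5). Hence $a<\frac94W\le\frac94\sqrt{2\bar\gamma}\,\rho\le L\rho$. ∎

### 4.3. Nested blocks.

We now place several blocks side by side. They share no variables, but the neighborhood forces them to use a common value of $\mu$. Each of the three sweeps of $\mu$ required by one block makes the next block repeat all of its own sweeps.

**Theorem 4.4.** *Let the parameters of $\mathcal N$ be given. Let $m\in\mathbb N$ and $2^{12}\Gamma/m\le\theta\le1/2$, and put*

$$n:=\Big\lfloor\frac{\theta m}{2^{12}\Gamma}\Big\rfloor\ge1.$$

*There are a $\theta$-coupled problem (P) with $n$ outer and $m$ inner variables, and numbers $\mu_*>0$ and $\varepsilon\in(0,1)$ with*

$$\log(1/\varepsilon)=O\big(n\log(2\Gamma)+\log(m/\gamma_0)\big),$$

*such that the following assertions hold. The implied constants are absolute.*

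(a) *All entries of the data are rational, with bit length $O(\log(1/\varepsilon))$. We have $Q_{11}=I$ and $Q_{12}=0$, and $Q_{22}$ is positive definite. The function $\varphi$ is quadratic on $\mathbb R^n$, with $\nabla^2\varphi=(1-\vartheta)I$ for some $\vartheta\in(0,\theta]$.*

(b) *There is exactly one stationary point, and it is non-degenerate. There is a central point for every $\mu>0$.*

(c) *Every continuous path in $\mathcal N$ from a point with $\mu\ge1$ to a point with $\mu\le\varepsilon$ visits, in order, $3^n+1$ points at which alternately $\mu\ge256\mu_*$ and $\mu\le\mu_*/256$.*

(d) *Every such path that is polygonal has at least $3^n/2$ segments.*

(e) *For every $v^0\in\mathcal N$ with $\mu_0\ge1$ and every choice of the $\sigma_k$, all iterates that Algorithm 1.1 produces satisfy $\mu_k>\varepsilon$. The same holds for any other rule for $\alpha_k\in[0,1]$ that keeps the iterates in $\mathcal N$ and does not increase $\mu_k$.*

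*Proof.* Let $t$ be the power of $1/2$ with $\theta/8<t^2\le\theta/2$, and let $\ell:=\lceil256\Gamma/t^2\rceil$. Then $t\le1/2$, condition (4.2) holds, and $\vartheta\le2t^2\le\theta$. Also $\ell\le2^{12}\Gamma/\theta$, so that $n\ell\le m$. Define

$$\rho_*:=\frac{L^{-2n-1}}{\lceil N^2/\gamma_0\rceil},\qquad a_i:=\rho_*L^{-2i},\qquad b_i:=\rho_*L^{2i}\qquad(i=1,\dots,n),$$

as well as

$$\mu_*:=\frac{\rho_*^2}{t^2\ell},\qquad\varepsilon:=\mu_*L^{-4n-2}.$$

Let (P) be the direct sum of the blocks $(P_{a_i,b_i})$. Add $m-n\ell$ further inner variables $y_j\ge0$. Each of them contributes $-y_j-y_j^2/2$ to $f$ and appears in no equality constraint.

An added variable has slack $s_j=1+y_j$ at every feasible point. It vanishes at a stationary point, with strict complementarity, and $y_js_j=\mu$ has a positive solution for every $\mu>0$. So (a) and (b) follow from Lemma 4.2 and the definitions, as does the bound on $\log(1/\varepsilon)$. By Remark 1.3(b), the problem is $\theta$-coupled.

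For (c), consider the continuous function $\rho=t\sqrt{\ell\mu}$ along the path. It starts above $1\ge\rho_*L^{2n+1}$ and ends at or below $\rho_*L^{-2n-1}$. Cut the path at the first time that $\rho=\rho_*L^{-2n-1}$. Then discard everything before the last remaining time that $\rho=\rho_*L^{2n+1}$. On the part that is left,

$$0<\sqrt\mu\le\rho\le\gamma_0/N^2.$$

By the definition of $\mathcal N$, every entry of $r_b$ and $r_c$ is there at most

$$\frac{N\mu}{\gamma_0}\le\frac{\sqrt\mu}N\le\frac{\sqrt\mu}{\sqrt\ell}\le\frac{t^2\sqrt{\gamma\ell\mu}}{256}$$

in absolute value. The last inequality uses (4.2) and $\Gamma\sqrt\gamma\ge1$. Hence Lemma 4.3 applies to every block at every point of this part.

For $0\le i\le n$, call a subpath an *$i$-crossing* if $\rho\ge\rho_*L^{2i+1}$ at one of its ends and $\rho\le\rho_*L^{-2i-1}$ at the other. We call these its high end and its low end. The part we kept is an $n$-crossing. We claim that, for $i\ge1$, each $i$-crossing within it splits into three consecutive $(i-1)$-crossings.

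To see this, traverse the crossing from its high end to its low end, and follow the continuous ratio $\lambda/u$ of block $i$. At the high end $\rho\ge Lb_i$, so $\lambda/u>0$ by Lemma 4.3(a). At the low end $\rho\le a_i/L$, so $\lambda/u<-1/2$ by Lemma 4.3(d). Thus we meet a point with $\lambda/u=0$, and after it a point with $\lambda/u=-1/2$. By Lemma 4.3(b) and (c), these two points satisfy

$$\rho\le La_i=\rho_*L^{-2(i-1)-1}\qquad\text{and}\qquad\rho\ge b_i/L=\rho_*L^{2(i-1)+1},$$

respectively. Cutting at both points proves the claim.

By induction, we obtain $3^n$ consecutive $0$-crossings. Their ends alternately satisfy $\mu\ge L^2\mu_*$ and $\mu\le L^{-2}\mu_*$. Since $L\ge16$, assertion (c) follows.

For (d), note that $\mu$ is a polynomial of degree at most two on each segment. A path with $K$ segments thus consists of at most $2K$ pieces on which $\mu$ is monotone. By (c), at least $3^n$ such pieces are needed.

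For (e), suppose that $\mu_k\le\varepsilon$ for some $k$. By Lemma 4.1(a), the polygonal path through $v^0,\dots,v^k$ lies in $\mathcal N$. By (c) and $n\geq1$, the duality measure grows by a factor of at least $256^2$ along some part of it. This contradicts Lemma 4.1(b). ∎

Assertion (e) covers all central starting points with $\mu_0\ge1$, which exist by (b). It also covers the standard starting points $(\zeta e,0,\zeta e)$, which lie in $\mathcal N$ for all large $\zeta$. In particular, the bound $1/(8\Gamma m)$ in Theorem 3.2 cannot be raised to $2^{12}\Gamma/m$. At the latter value, the counterexample has one outer variable and one inner equality constraint.

For fixed neighborhood parameters, the encoding length of the instance and $\log(1/\varepsilon)$ are polynomial in $m$. The bound in (d) is superpolynomial as soon as $\theta m/\log m\to\infty$. It is $2^{\Omega(m)}$ for every fixed $\theta\in(0,1/2]$.

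*Remark 4.5.* These instances are easy for a double loop method. Given $x$, solve the inner problem to obtain $\lambda_I$. Then let the next iterate $x^+$ minimize $\frac12\|x^+\|^2+(c_x+A_I^\top\lambda_I)^\top x^+$ over $X$. By the proof of Lemma 4.2,

$$x_i^+=\max\{0,\ b_i-a_i+\vartheta(x_i-b_i)\}.$$

This map is a contraction with factor $\vartheta\le\theta$, and its fixed point is the minimizer of $\varphi$ on $X$. At the threshold $\theta=2^{12}\Gamma/m$, each round thus multiplies the error by $O(\Gamma/m)$, while the single loop method never approaches the stationary point.

## 5. Conclusions.

For fixed neighborhood parameters and feasible starting points, the single loop method of [2] remains polynomial up to a coupling ratio of order $1/m$, and this order is best possible. In the setting of Remark 1.3(c), it corresponds to a coupling parameter $t$ of order $1/\sqrt m$. The value function stays convex until $\theta$ reaches $1$. In between, the difficulty is created by the inner barrier, and it can force $2^{\Omega(\theta m)}$ segments on any path that stays in the neighborhood.

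Our lower bounds use the upper bound $z_is_i\le\bar\gamma\mu$ in $\mathcal N$. They do not cover one-sided neighborhoods, or the predictor–corrector implementation in [2], which imposes no neighborhood. We have not optimized the constants or their dependence on $\Gamma$, and we do not know whether the exponent $\theta m$ is optimal. It would also be interesting to know whether adaptive weights on the inner barrier terms can remove the factor $m$ from Lemma 2.1.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] S. Cipolla, O. Stein, and A. Zemkoho, *A single loop method for quadratic minmax optimization*, arXiv:2608.17830, 2026.

[3] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

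[4] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

[5] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proceedings of STOC 2024; arXiv:2311.13738.

[6] J. E. Goodman, J. Pach, and C. K. Yap, *Mountain climbing, ladder moving, and the ring-width of a polygon*, Amer. Math. Monthly, 96 (1989), pp. 494–510.

[7] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, 1991.

[8] A. Kontogiannis, A. Pagourtzis, and I. Panageas, *The computational landscape of constrained cubic regularization and quadratic programming*, arXiv:2612.28880, 2026.

[9] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

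[10] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[11] I. Tsaknakis, M. Hong, and S. Zhang, *Minimax problems with coupled linear constraints: computational complexity, duality and solution methods*, arXiv:2110.11210, 2021.

[12] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.

[13] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.
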